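# Two obstructions to the global convergence of the d-Lawson iteration for rational minimax approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration d-Lawson seeks a discrete rational minimax approximant by maximizing a dual function, whose value is the smallest eigenvalue of a weighted pencil. Zhang and Han proved that a step does not decrease this function if the eigenvalue is simple, certain nondegeneracy conditions hold, and the Lawson exponent $\beta$ is small enough. We show that their theorem cannot be strengthened to global convergence, even under strong duality. In exact arithmetic, we prove that

- (i) for type $(n,n)$, $n\ge1$, and data taking each of the values $\pm1$ at least $n+1$ times and no other value, every iterate with a simple eigenvalue is a constant function, whatever the initial weights and the exponents. For a constant exponent and almost every start, this applies to all iterates. Yet for real nodes strong duality holds, and the minimax error can be exponentially small in $n$; and
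- (ii) for type $(0,1)$, every constant $\beta\in(0,2)$ and every $M>1$, there is an open set of problems with strong duality, a unique minimax approximant and a large eigenvalue gap at a dual solution, on which all iterates from the uniform start have more than $M$ times the minimax error. The same holds for a uniformly random start with probability at least $1-1/M$.

## 1 Introduction

Let $\mathcal X=\{x_j\}_{j=1}^m\subset\mathbb C$ be distinct nodes carrying values $f_j\in\mathbb C$, and let $m\ge n_1+n_2+2$. The discrete rational minimax problem of type $(n_1,n_2)$ is
$$
\eta_\infty=\inf_{\xi=p/q,\ p\in\mathbb P_{n_1},\ 0\not\equiv q\in\mathbb P_{n_2}} e(\xi),\qquad e(\xi)=\max_j|f_j-\xi(x_j)|. \tag{1.1}
$$
Lawson's method [2] associates an approximant $\xi^{(k)}$ with a weight vector $\boldsymbol w^{(k)}$ and then sets
$$
w_j^{(k+1)}=\frac{w_j^{(k)}|f_j-\xi^{(k)}(x_j)|^{\beta_k}}{\sum_i w_i^{(k)}|f_i-\xi^{(k)}(x_i)|^{\beta_k}},\qquad \beta_k>0. \tag{1.2}
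$$

In d-Lawson, due to Zhang, Yang, Yang and Zhang [9], the weights are the variables of a dual problem. Strong duality for that problem is equivalent to Ruttan's sufficient condition for optimality [4]; see [9, Theorem 4.3] and also [7]. Zhang and Han [8] proved that the dual value is nondecreasing for all $\beta\in[0,2]$ in the polynomial case. In the rational case they proved this, under nondegeneracy assumptions, for exponents below a threshold that depends on the current weights. The method has since been extended to barycentric representations [10] and matrix-valued data [11]. It is natural to ask whether strong duality and a suitable choice of exponents guarantee convergence to a solution of (1.1).

The closest negative evidence known to us concerns other iterations. Nakatsukasa and Trefethen [3] observed oscillations of period two in AAA-Lawson. Trefethen and Wilber [6] found that AAA and AAA-Lawson have difficulty with sign functions, and responded by blending singular vectors and damping the update. Straszak and Vishnoi [5] gave a linear problem on which reweighted least squares fails because a special start makes a weight exactly zero.

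We answer the question negatively in two complementary ways.

- (i) On the discrete Zolotarev sign problem of type $(n,n)$, d-Lawson produces a constant whenever its eigenvalue is simple (Theorem 3.1). We solve the resulting dynamics and determine the threshold of [8] exactly (Theorem 3.2). For real nodes these problems satisfy strong duality (Theorem 4.1).
- (ii) Failure does not require special data or a multiple eigenvalue at the solution. For each constant $\beta\in(0,2)$, including the recommended $\beta=1$, it occurs on an open set of well-posed problems of type $(0,1)$, from most starts, and by an arbitrarily large factor (Theorem 6.1).

Section 2 collects the facts about the dual problem that we use. Sections 3 and 4 prove (i). Section 5 constructs an attracting cycle, from which section 6 derives (ii). Section 7 concludes.

**Notation.** $\mathbb P_n$ is the space of complex polynomials of degree at most $n$, and $\mathcal S\subset\mathbb R^m$ is the probability simplex. "Almost every" refers to Lebesgue measure on $\mathcal S$. We regard $f$ as a function on $\mathcal X$ and write $\langle u,v\rangle_{\boldsymbol w}=\sum_jw_ju(x_j)\overline{v(x_j)}$, with seminorm $\|\cdot\|_{\boldsymbol w}$. A common positive factor in the weights is immaterial and is often dropped. Arithmetic is exact, and no nodes are filtered out.

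## 2 The dual problem and d-Lawson

### 2.1 The dual function

Following [8, 9], put
$$
E_{\boldsymbol w}(q)=\min_{p\in\mathbb P_{n_1}}\|fq-p\|_{\boldsymbol w}^2,\qquad d_2(\boldsymbol w)=\min_{q\in\mathbb P_{n_2},\ \|q\|_{\boldsymbol w}=1}E_{\boldsymbol w}(q). \tag{2.1}
$$
Weak duality states that $d_2\le\eta_\infty^2$ on $\mathcal S$. Being an infimum of quotients, $d_2$ is upper semicontinuous and attains its maximum. *Strong duality* means that this maximum equals $\eta_\infty^2$. We also use the following form of [8, Theorem 2.3], for $p\in\mathbb P_{n_1}$ and $0\not\equiv q\in\mathbb P_{n_2}$:
$$
|fq-p|\le\eta|q|\ \text{ on }\mathcal X\quad\Longrightarrow\quad\eta\ge\eta_\infty. \tag{2.2}
$$

Suppose that more than $\max(n_1,n_2)$ nodes have positive weight. Then $d_2(\boldsymbol w)$ is the smallest eigenvalue of $E_{\boldsymbol w}$ relative to $\|\cdot\|_{\boldsymbol w}^2$, and we denote the next one by $d_2'(\boldsymbol w)$. An eigenvalue $d$, its eigenvector $q$ and the corresponding $p$ are characterized by
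$$
fq-p\perp_{\boldsymbol w}\mathbb P_{n_1},\qquad \bar f(fq-p)-dq\perp_{\boldsymbol w}\mathbb P_{n_2}. \tag{2.3}
$$
We call such a $\boldsymbol w$ *regular* if $d_2(\boldsymbol w)$ is simple and its eigenvector vanishes at no node. Near a regular $\boldsymbol w$, both $d_2$ and the values of $p/q$ at the nodes are real-analytic in the weights and the data. For $\|q\|_{\boldsymbol w}=1$,
$$
\partial d_2/\partial w_j=|f_jq(x_j)-p(x_j)|^2-d_2(\boldsymbol w)|q(x_j)|^2. \tag{2.4}
$$

### 2.2 The iteration and its known guarantee

The iteration d-Lawson is (1.2) with $\xi^{(k)}=p/q$ taken from a minimizer of (2.1) at $\boldsymbol w^{(k)}$. Write $r_j=|f_j-\xi^{(k)}(x_j)|$.

**Theorem 2.1** ([8, Theorem 5.1]). *Let $\boldsymbol w=\boldsymbol w^{(k)}$ be regular, with $r_j>0$ whenever $w_j>0$. Then $d_2(\boldsymbol w^{(k+1)})\ge d_2(\boldsymbol w^{(k)})$ for all sufficiently small $\beta_k>0$. Equality for such exponents implies complementary slackness: for some constant $c$,*
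$$
w_jr_j(r_j-c)=0,\qquad 1\le j\le m. \tag{2.5}
$$

This is a statement about one step, and our results are consistent with it. They limit what can be deduced about the whole sequence.

## 3 The iterates are constants for sign data

In this section and the next, $n_1=n_2=n\ge1$ and
$$
\mathcal X=\mathcal X_+\cup\mathcal X_-,\qquad f=\pm1\text{ on }\mathcal X_\pm,\qquad|\mathcal X_\pm|\ge n+1. \tag{3.1}
$$
Any other pair of values reduces to $\pm1$ by an affine change of $f$. The zero function shows that $\eta_\infty\le1$.

**Theorem 3.1.** *Assume (3.1). Let $\boldsymbol w\in\mathcal S$ have at least $n+1$ positive entries, and let $d_2(\boldsymbol w)$ be simple. Then the associated approximant $\xi$ is a real constant, and*
$$
e(\xi)=1+\sqrt{1-d_2(\boldsymbol w)}\ \ge\ 1+\sqrt{1-\eta_\infty^2}.
$$

*Proof.* For $q\in\mathbb P_n$, let $Tq$ be the $\boldsymbol w$-orthogonal projection of $fq$ onto $\mathbb P_n$. This is the optimal numerator in (2.1). Since $f$ is real, $T$ is self-adjoint. Since $|f|=1$,
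$$
E_{\boldsymbol w}(q)=\|q\|_{\boldsymbol w}^2-\|Tq\|_{\boldsymbol w}^2=\langle(I-T^2)q,q\rangle_{\boldsymbol w}.
$$
Hence $d_2(\boldsymbol w)=1-\|T\|^2$, and the minimizing $q$ spans the top eigenspace of $T^2$. That space is one-dimensional and invariant under $T$. Therefore $p=Tq=cq$ with $c=\pm\|T\|$, so $\xi\equiv c$ and $e(\xi)=1+|c|$. The inequality is weak duality. ∎

We next show that the hypotheses of Theorem 2.1 typically hold forever. For $\boldsymbol w>0$, define $s\in\mathbb R$ and $h\ge0$ by letting $e^{2(s+h)}$ and $e^{2(s-h)}$ be the maximum and minimum of
$$
\frac{\sum_{x_j\in\mathcal X_+}w_j|q(x_j)|^2}{\sum_{x_j\in\mathcal X_-}w_j|q(x_j)|^2},\qquad 0\not\equiv q\in\mathbb P_n. \tag{3.2}
$$
The extreme eigenvalues of $T$ are then $\tanh(s\pm h)$, so
$$
\sqrt{d_2(\boldsymbol w)}=\operatorname{sech}(|s|+h). \tag{3.3}
$$
Call $\boldsymbol w>0$ *generic* if both extreme eigenvalues of the pencil (3.2) are simple and their eigenvectors vanish at no node. This property and the number $h$ depend only on the ratios of weights within $\mathcal X_+$ and within $\mathcal X_-$. A generic $\boldsymbol w$ has $h>0$, and it is regular exactly when $s\ne0$.

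**Lemma 3.1.** *Almost every $\boldsymbol w\in\mathcal S$ is generic.*

*Proof.* By symmetry it suffices to treat the largest eigenvalue $\Lambda$ of (3.2). The exceptional weights form a semialgebraic cone, so it is enough to show that this cone contains no nonempty open set.

Suppose it does, and take a point of that set. A top eigenvector is nonzero at some $x_i\in\mathcal X_+$. A small increase of $w_i$ strictly increases $\Lambda$, and makes it simple by rank-one interlacing. After shrinking the open set, we may thus assume that $\Lambda$ is simple with a smooth eigenvector $\pi$, and that $\pi(x_j)=0$ throughout the set for one fixed $j$.

Let $B(u,v)=\sum_ic_iw_iu(x_i)\overline{v(x_i)}$, where $c_i=1$ on $\mathcal X_+$ and $c_i=-\Lambda$ on $\mathcal X_-$. The kernel of $B$ on $\mathbb P_n$ is spanned by $\pi$. Fix a point of the open set. Since $\pi(x_j)=0$, there is a nonzero $g\in\mathbb P_n$ with $B(u,g)=u(x_j)$ for all $u\in\mathbb P_n$. By adding a multiple of $\pi$, we arrange that $\sum_{\mathcal X_-}w_i\pi(x_i)\overline{g(x_i)}=0$.

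Now differentiate $B(\pi,g)=0$ with respect to $w_i$, keeping $g$ fixed. The terms containing the derivatives of $\Lambda$ and $\pi$ vanish, which leaves $c_i\pi(x_i)\overline{g(x_i)}=0$. So the nonzero polynomial $\pi g\in\mathbb P_{2n}$ vanishes at all $m\ge2n+2$ nodes, a contradiction. ∎

**Theorem 3.2.** *Assume (3.1). Let $\boldsymbol w^{(0)}$ be generic, with parameters $s_0$ and $h$. For arbitrary exponents $\beta_k>0$, put*
$$
s_{k+1}=(1-\beta_k)s_k-\beta_kh\operatorname{sgn}s_k. \tag{3.4}
$$
*As long as $s_0,\dots,s_k\ne0$, the hypotheses of Theorem 2.1 hold at step $k$, and*
$$
\xi^{(k)}\equiv\operatorname{sgn}(s_k)\tanh(|s_k|+h),\qquad d_2(\boldsymbol w^{(k)})=\operatorname{sech}^2(|s_k|+h).
$$
*Moreover:*

- *(i) At such a step, $d_2(\boldsymbol w^{(k+1)})\ge d_2(\boldsymbol w^{(k)})$ if and only if $\beta_k\le2|s_k|/(|s_k|+h)$.*
- *(ii) If all $s_k\ne0$ and the dual values are nondecreasing, then every limit point of $(\boldsymbol w^{(k)},\xi^{(k)})$ violates (2.5).*
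- *(iii) Fix $\beta_k\equiv\beta>0$. For almost every start, all $s_k\ne0$ and the following hold. If $\beta<2$, the approximants tend to the two-cycle $\pm\tanh\frac{2h}{2-\beta}$. If $\beta<1$, the dual value eventually decreases strictly at every second step. If $\beta\ge2$, the dual value tends to $0$.*

*Proof.* If $s_k\neq0$, the eigenvalue of $T$ of largest modulus is $c=\tanh(s_k+h\operatorname{sgn}s_k)$. By the proof of Theorem 3.1, $\xi^{(k)}\equiv c$, and the errors are $1\mp c>0$ on $\mathcal X_\pm$. The update therefore preserves the ratios within each set, and multiplies (3.2) by
$$
\Big(\frac{1-c}{1+c}\Big)^{\beta_k}=e^{-2\beta_k(s_k+h\operatorname{sgn}s_k)}.
$$
The first assertions follow by induction.

With $v_k=|s_k|$ we have $v_{k+1}=|v_k-\beta_k(v_k+h)|$. Together with (3.3), this gives (i).

In (ii), the $s_k$ are bounded. A limit point therefore has positive weights and $\xi\equiv c$ with $0<\tanh h\le|c|<1$. Its errors $1-c$ and $1+c$ are nonzero and distinct, so (2.5) fails.

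For (iii), let first $\beta<2$. The map $v\mapsto|(1-\beta)v-\beta h|$ is a contraction with fixed point $v_*=\beta h/(2-\beta)$. Once $v_k$ is close to $v_*$, the sign of $s_k$ alternates and
$$
v_{k+1}-v_*=-(1-\beta)(v_k-v_*).
$$
This gives the two-cycle. For $\beta<1$ it also gives the oscillation of $d_2$, unless some $v_k$ equals $v_*$. For $\beta\ge2$ we have $v_{k+1}\ge v_k+2h$, so $d_2\to0$.

It remains to discard the exceptional starts. Fix generic ratios within the two sets. Then $s_0$ is an affine function of the logarithm of the ratio of their total weights. If $\beta\ne1$, the map (3.4) is finite-to-one, so only countably many $s_0$ ever reach $0$ or, when $\beta<1$, $\pm v_*$. If $\beta=1$ and $s_0\ne0$, then $|s_k|=h$ for all $k\ge1$. Lemma 3.1 and Fubini's theorem finish the proof. ∎

**Remark 3.1.** (a) Case (ii) includes runs with $\beta_k\to0$ and $\sum\beta_k=\infty$. Take $v_k=|s_0|/(k+1)$ and $\beta_k=(v_k+v_{k+1})/(v_k+h)$. The dual value then increases strictly and the weights converge, but complementary slackness fails in the limit.

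(b) At $s_k=0$ the eigenvalue is multiple, and d-Lawson does not specify its approximant. This happens, for example, with uniform weights when $\mathcal X_-=-\mathcal X_+$. We make no claim about rules for choosing a vector in a multiple eigenspace.

## 4 Strong duality holds for sign data on real nodes

The behavior just described would be unremarkable if there were a duality gap. We rule this out using the change of variables
$$
P=p+cq,\qquad Q=p-cq,\qquad 0<c<1,
$$
which underlies the known equivalence of Zolotarev's third and fourth problems [1]. For $f=\pm1$, expansion gives
$$
2c\big(|fq-p|^2-(1-c^2)|q|^2\big)=(c-f)|P|^2+(c+f)|Q|^2. \tag{4.1}
$$
With $\zeta=(1-c)/(1+c)$, the right side is nonpositive on $\mathcal X$ exactly when
$$
|Q|^2\le\zeta|P|^2\ \text{ on }\mathcal X_+,\qquad|P|^2\le\zeta|Q|^2\ \text{ on }\mathcal X_-. \tag{4.2}
$$
If a nonzero pair $(P,Q)\in\mathbb P_n^2$ satisfies (4.2), then $q\not\equiv0$, since otherwise $p$ would vanish at every node as well. Thus (2.2) yields
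$$
\eta_\infty^2\le1-c^2=4\zeta/(1+\zeta)^2. \tag{4.3}
$$

**Theorem 4.1.** *Assume (3.1) and $\mathcal X\subset\mathbb R$. Then:*

- *(i) Strong duality holds.*
- *(ii) If $\mathcal X_-\subset(-\infty,0)$ and $\mathcal X_+\subset(0,\infty)$, a minimax approximant exists.*
- *(iii) Almost every start has $\operatorname{sech}h<\eta_\infty$. For these starts, the dual values in Theorem 3.2 stay bounded away from the maximum.*

*Proof.* Let $d_*=\max_{\mathcal S}d_2$, which is positive by (3.3). If $d_*=1$, then $\eta_\infty=1$ is attained by $\xi=0$, and (iii) follows from Lemma 3.1. Otherwise put $c=\sqrt{1-d_*}$.

(i) Let $\mathcal C$ be the set of pairs $(A,B)$ of real polynomials of degree at most $2n$ that are nonnegative on $\mathbb R$ and satisfy $\sum_j(A+B)(x_j)=1$. This set is convex and compact. Applying (4.1) to a minimizer of (2.1) shows that
$$
\min_{(A,B)\in\mathcal C}\sum_jw_j\big[(c-f_j)A(x_j)+(c+f_j)B(x_j)\big]\le0
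$$
for every $\boldsymbol w>0$, and hence for every $\boldsymbol w\in\mathcal S$. By the minimax theorem, a single pair $(A,B)\in\mathcal C$ makes every bracket nonpositive.

Nonnegative polynomials factor on $\mathbb R$ as $A=|P|^2$ and $B=|Q|^2$ with $P,Q\in\mathbb P_n$. This pair satisfies (4.2), so (4.3) gives $\eta_\infty^2\le d_*$. Below, $(p,q)$ denotes the corresponding pair, for which $|fq-p|\le\eta_\infty|q|$ on $\mathcal X$.

(ii) It suffices to show that $q$ vanishes at no node. If $q(x_j)=0$, then $p(x_j)=0$, so $P(x_j)=Q(x_j)=0$. By symmetry assume $x_j>0$, and set
$$
\widetilde P(x)=P(x)\,\frac{x+x_j}{x-x_j}\in\mathbb P_n.
$$
Then $|\widetilde P|\ge|P|$ on $\mathcal X_+$, and $|\widetilde P|\le\vartheta|P|$ on $\mathcal X_-$ for some $\vartheta\in(0,1)$. The pair $(\vartheta^{-1/2}\widetilde P,Q)$ satisfies (4.2) with $\vartheta\zeta$ in place of $\zeta$. Now (4.3) gives $\eta_\infty^2<d_*$, a contradiction.

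(iii) Let $\boldsymbol w>0$ be a dual maximizer. Then $(p,q)$ minimizes (2.1) after scaling, and $|fq-p|=\eta_\infty|q|$ at every node. In particular, $fq-p$ is nonzero at two or more nodes. The first relation in (2.3) therefore confines all positive maximizers to a linear subspace of codimension at least two.

By (3.3), a start with $\operatorname{sech}h=\eta_\infty$ becomes a maximizer when its weights on $\mathcal X_+$ are rescaled to give $s=0$. Such starts therefore form a null set. ∎

**Example 4.1.** Let $\mathcal X_+\subset[\ell,1]$ and $\mathcal X_-\subset[-1,-\ell]$, where $0<\ell<1$. Taking $P=(x+\sqrt\ell)^n$ and $Q=(x-\sqrt\ell)^n$ in (4.2) gives
$$
\eta_\infty\le2\Big(\frac{1-\sqrt\ell}{1+\sqrt\ell}\Big)^n.
$$
A minimax approximant exists, and strong duality holds. Nevertheless, for each constant exponent and almost every start, every iterate of d-Lawson has error at least $2-\eta_\infty^2$.

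## 5 An attracting two-cycle for every exponent in (0,2)

From now on the type is $(0,1)$, and $\beta\in(0,2)$ is fixed. We construct a cycle that is linearly attracting, so that it survives perturbation.

For small parameters $a>0$ and $\lambda\in\mathbb R$, put $\varepsilon=5\lambda$ and consider four nodes with the following values and weights.

| | nodes | values | weights |
|---|---|---|---|
| outer | $x=\pm1$ | $a(1+\varepsilon x)$ | $aU(1+tx)/2$ |
| inner | $x=a\alpha,\ \alpha=\pm3$ | $1+\lambda x$ | $(1+\mu\alpha/9)/2$ |

Thus $y=(\log U,t,\mu)$ parametrizes the positive weights up to a common factor. Write $\langle\cdot\rangle_o$ and $\langle\cdot\rangle_i$ for the weighted means over the outer and inner nodes. Then $t=\langle x\rangle_o$ and $\mu=\langle\alpha\rangle_i$, and the variance of $\alpha$ is $\sigma^2=9-\mu^2$. We work near $y_0=(0,0,-2)$.

Define a map $G_\lambda$ in two stages. First set
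$$
\theta=\frac{U(t+\varepsilon)+U^2t-\lambda\sigma^2}{\sigma^2-U^2}, \tag{5.1}
$$
and multiply the outer and inner weights, respectively, by
$$
|1+\theta x|^{-\beta}\quad\text{and}\quad|U+(\lambda+\theta)(\alpha-\mu)|^\beta. \tag{5.2}
$$
Let $t_1,\mu_1$ be the new means, and put $\rho=t_1+\varepsilon$. Then multiply the outer and inner weights by
$$
|x-t_1|^\beta\quad\text{and}\quad\Big|\frac{\alpha-\mu_1}{\alpha-\mu_1+\rho}\Big|^\beta. \tag{5.3}
$$
In the coordinates $y$, the map $G_\lambda$ does not depend on $a$. It is analytic near $(\lambda,y)=(0,y_0)$, where all four factors equal $1$.

**Lemma 5.1.** *On a fixed neighborhood of $(0,y_0)$, two consecutive steps of d-Lawson are regular for small $a$, and their composition converges in $C^1$ to $G_\lambda$ as $a\to0$. The two approximants have the forms*
$$
\frac{p_a}{1+\theta_ax},\qquad\frac{a\rho_a}{x-az_a},\qquad\text{where}\quad(p_a,\theta_a,\rho_a,z_a)\to(1,\theta,\rho,\mu_1-\rho).
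$$

*Proof.* The data are real, so it suffices to consider real polynomials.

*First step.* The optimal numerator is the weighted mean of $fq$. Hence
$$
E_{\boldsymbol w}(q)=\operatorname{Var}_i(fq)+aU\operatorname{Var}_o(fq)+\frac{aU}{1+aU}\big(\langle fq\rangle_i-\langle fq\rangle_o\big)^2.
$$
Let $q=b_0+b_1x$. On the inner nodes $fq=b_0+a(\lambda b_0+b_1)\alpha+O(a^2)$. On the outer nodes $fq=O(a)$, with mean $a[b_0(1+\varepsilon t)+b_1(t+\varepsilon)]$. Consequently
$$
\begin{aligned}
E_{\boldsymbol w}(q)&=aUb_0^2+a^2\big[\sigma^2(\lambda b_0+b_1)^2+2U(\mu-t-\varepsilon)b_0b_1+Cb_0^2\big]+O(a^3),\\
\|q\|_{\boldsymbol w}^2&=b_0^2+a\big[2\mu b_0b_1+U(b_0^2+2tb_0b_1+b_1^2)\big]+O(a^2).
\end{aligned}
$$
Here $C$, and $C'$ below, depend only on $(\lambda,y)$. The form $a^{-2}(E_{\boldsymbol w}-aU\|\cdot\|^2_{\boldsymbol w})$ is therefore analytic at $a=0$, where it equals
$$
(\sigma^2-U^2)(b_1^2-2\theta b_0b_1)+C'b_0^2.
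$$

Since $\sigma^2>U^2$, adding a large fixed multiple of $\|q\|_{\boldsymbol w}^2$ makes this form positive definite, also at $a=0$. The minimizer in (2.1) is the top eigenvector of $\|q\|_{\boldsymbol w}^2$ relative to the resulting form. At $a=0$, the form $\|q\|_{\boldsymbol w}^2=b_0^2$ has rank one, so its top eigenvalue is simple, with eigenvector $1+\theta x$. Simplicity persists for small $a$, and the eigenvector is analytic.

The numerator is $p_a=1+a[(\lambda+\theta)\mu-U]+O(a^2)$. The outer and inner errors are thus
$$
|1+\theta x|^{-1}+O(a)\quad\text{and}\quad a\big(|U+(\lambda+\theta)(\alpha-\mu)|+O(a)\big).
$$
In the limit this gives (5.2), with an extra factor $a^\beta$ on the inner nodes.

*Second step.* Means now refer to the updated weights. Normalize the total outer weight to $1$. The total inner weight $Y$ is $a^{\beta-1}$ times a positive analytic function of $(a,\lambda,y)$. Because $0<\beta<2$, the vector
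$$
\omega=(a,\ aY,\ a/Y)
$$
tends to zero together with its derivatives in $(\lambda,y)$.

We seek an eigenpair with $q=x-az$, $p=a\widehat\rho$ and $d=a\delta$. Put $g=(fq-p)/a$, so that
$$
g=(1+\varepsilon x)(x-az)-\widehat\rho\ \ \text{(outer)},\qquad g=(1+a\lambda\alpha)(\alpha-z)-\widehat\rho\ \ \text{(inner)}.
$$
As $1$ and $q$ span $\mathbb P_1$, the relations (2.3) are equivalent to
$$
Y\langle g\rangle_i+\langle g\rangle_o=0,\qquad Y\langle fg-\delta q\rangle_i+\langle fg-\delta q\rangle_o=0, \tag{5.4}
$$
together with the Rayleigh identity
$$
\delta=\frac{aY\langle g^2\rangle_i+a\langle g^2\rangle_o}{a^2Y\langle(\alpha-z)^2\rangle_i+\langle(x-az)^2\rangle_o}.
$$
This identity expresses both $\delta$ and $\delta/Y$ as analytic functions of $\omega$ and the remaining variables, vanishing at $\omega=0$.

Dividing the second equation of (5.4) by $Y$ gives $\langle g\rangle_i=O(|\omega|)$. Subtracting the second equation from the first gives $\langle g\rangle_o=O(|\omega|)$. These two equations are equivalent to (5.4), and their remainders are analytic. At $\omega=0$ they read
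$$
\mu_1-z-\widehat\rho=0,\qquad t_1+\varepsilon-\widehat\rho=0.
$$
The implicit function theorem provides a solution $(\rho_a,z_a)$ converging in $C^1$ to $(\rho,\mu_1-\rho)$.

Its eigenvalue is $O(a^2(1+Y))$, whereas the Rayleigh quotient of $q=1$ is of order $Y/(1+Y)^2$. The ratio of the two is $O((aY)^2+a^2/Y)\to0$. We have therefore found the smaller of the two eigenvalues, and it is simple.

The errors $|ag/q|$ give (5.3) in the limit, with an extra factor $a^\beta$ on the outer nodes. The two extra factors cancel on normalization. ∎

**Lemma 5.2.** *For small $\lambda>0$, the map $G_\lambda$ has a fixed point $y_0+O(\lambda)$ at which $\rho\ne0$ and the Jacobian has spectral radius less than $1$.*

*Proof.* Write $\boldsymbol u=(\log U,t)$. For $\lambda=t=0$, the map is $(\log U,0,\mu)\mapsto((1-\beta)\log U,0,\mu)$. In particular, the line $\boldsymbol u=0$ consists of fixed points of $G_0$.

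Multiplying weights by $(1+\varphi)^\beta$ changes the mean of a variable, to first order, by $\beta$ times its covariance with $\varphi$. Let $t_2,\mu_2$ be the means after (5.3). Up to terms of second order in $(\boldsymbol u,\lambda)$, formulas (5.1)–(5.3) give
$$
\begin{gathered}
\theta=\frac{2t+\lambda(5-\sigma^2)}{\sigma^2-1},\qquad t_1=t-\beta\theta,\qquad\mu_1=\mu+\beta(\lambda+\theta)\sigma^2,\\
t_2=(1-\beta)t_1,\qquad\mu_2=\mu_1-\beta(t_1+5\lambda).
\end{gathered} \tag{5.5}
$$
Let $J$ be the $\boldsymbol u$-block of the Jacobian. At $(0,y_0)$, where $\sigma^2=5$, it is triangular with diagonal entries $1-\beta$ and $(1-\beta)(1-\beta/2)$. Both lie in $(-1,1)$. The first two fixed-point equations therefore have an analytic solution $\boldsymbol u(\mu,\lambda)=O(\lambda)$.

Setting $t_2=t$ in (5.5), we find along this solution, up to $O(\lambda^2)$,
$$
t=-(1-\beta)\theta,\qquad t_1=-\theta,\qquad\theta=\frac{\lambda(5-\sigma^2)}{\sigma^2+1-2\beta},\qquad\mu_2-\mu=2\beta^2\theta.
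$$
Thus $\mu_2-\mu=\lambda D(\mu,\lambda)$, where $D$ is analytic and
$$
D(\mu,0)=\frac{2\beta^2(\mu^2-4)}{10-2\beta-\mu^2}.
$$
This function has a simple zero at $\mu=-2$, with negative derivative. We obtain a fixed point with $\mu=-2+O(\lambda)$. There $t_1=O(\lambda^2)$, so $\rho=5\lambda+O(\lambda^2)\ne0$.

Two eigenvalues of the Jacobian at this point remain inside the unit disk. The third is real and close to $1$. A Schur complement gives
$$
\det(I-G_\lambda')=-\lambda\,\partial_\mu D\,\det(I-J)>0,
$$
so the third eigenvalue is less than $1$. ∎

**Proposition 5.1.** *For each $\beta\in(0,2)$, there is a real problem of type $(0,1)$ with four nodes on which d-Lawson has a linearly attracting two-cycle of positive regular weights. Its approximants $\xi_A,\xi_B$ satisfy $\xi_B=R/(x-x_0)$ with $R\neq0$, and $\xi_A$ is finite at $x_0$.*

*Proof.* Fix $\lambda$ as in Lemma 5.2. A linearly attracting fixed point persists under $C^1$-small perturbations, so Lemma 5.1 gives the cycle for small $a$. We have $R=a\rho_a\ne0$ and $x_0=az_a$, and $1+\theta_ax_0$ is close to $1$. ∎

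## 6 Failure on an open set of well-posed problems

A sample on the graph of $\xi_A$ or $\xi_B$ loses its weight near the cycle, however badly the other approximant fits it. We add three such samples and let them determine the minimax solution.

**Theorem 6.1.** *Let $\beta\in(0,2)$ and $M>1$. There are an integer $m$ and an open set of data in $\mathbb C^m\times\mathbb C^m$, with distinct nodes and containing real data, such that each corresponding problem of type $(0,1)$ has the following properties.*

- *(i) Strong duality holds, and the minimax approximant exists and is unique. There is a regular dual maximizer $\boldsymbol w^*$ with $d_2'(\boldsymbol w^*)>M^2d_2(\boldsymbol w^*)>0$.*
- *(ii) There is a set $\mathcal K\subset\mathcal S$ containing the uniform weights and a fraction at least $1-1/M$ of the volume of $\mathcal S$. From every start in $\mathcal K$, all iterates of d-Lawson with exponent $\beta$ are regular, and*
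$$
e(\xi^{(k)})>M\eta_\infty,\qquad\sqrt{d_2(\boldsymbol w^{(k)})}<\eta_\infty/M,\qquad k\ge0. \tag{6.1}
$$

*Proof.* **Step 1: three additional nodes.** Take the problem of Proposition 5.1 and a number $L\ge4M+1$. For small $\tau>0$, add the nodes $x_0+\tau$, $x_0+2\tau$ and $x_0+L\tau$. Give the first and third the values of $\xi_B$, and the second the value of $\xi_A$.

Replace $x$ by $(x-x_0)/\tau$ and $f$ by $\tau f/R$. This changes neither the iteration on weights nor the ratios in the theorem. As $\tau\to0$, the new samples are
$$
(1,\,1),\qquad(2,\,O(\tau)),\qquad(L,\,1/L).
$$
The four old nodes tend to infinity, and their values are $O(\tau)$. The error of $\xi_A$ at $1$ tends to $1$, and that of $\xi_B$ at $2$ tends to $1/2$. Both dual values on the cycle are $O(\tau^2)$.

**Step 2: the minimax solution.** Let $\widehat{\boldsymbol w}$ vanish on the old nodes and be proportional to $(L-2,L-1,1)$ on the new ones. With signs $\chi=(1,-1,1)$, the values of polynomials $g\in\mathbb P_1$ at the new nodes are characterized by
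$$
\sum_j\widehat w_j\chi_jg(x_j)=0. \tag{6.2}
$$
Consider the equation
$$
\sum_j\frac{\widehat w_j}{\chi_jf_j-\gamma}=0, \tag{6.3}
$$
again summed over the new nodes. For a root $\gamma$, (6.2) shows that the numbers $1/(f_j-\gamma\chi_j)$ are the values of some $q\in\mathbb P_1$. On the new nodes,
$$
fq-1=\gamma\chi q,\qquad f(fq-1)-\gamma^2q=\gamma\chi. \tag{6.4}
$$
By (2.3) and (6.2), $\gamma^2$ is an eigenvalue at $\widehat{\boldsymbol w}$.

At $\tau=0$, the left side of (6.3) is a positive multiple of
$$
\frac{L-2}{1-\gamma}-\frac{L-1}{\gamma}+\frac1{1/L-\gamma}.
$$
This increases between its poles and is negative at $1/4$. Its roots therefore satisfy $0<\gamma_1<1/L$ and $1/4<\gamma_2<1$, and these bounds persist for small $\tau$. Hence $d_2(\widehat{\boldsymbol w})=\gamma_1^2$ and $d_2'(\widehat{\boldsymbol w})=\gamma_2^2>M^2\gamma_1^2$.

At $\tau=0$, the polynomial $q$ belonging to $\gamma_1$ is nonconstant, since $1/q(1)=1-\gamma_1$ and $1/q(2)=\gamma_1$. So the errors of $1/q$ at the old nodes tend to zero, while those at the new nodes equal $\gamma_1$. Fix $\tau$ small. Then $\widehat{\boldsymbol w}$ is regular and $\eta_\infty=\gamma_1$. Both points of the cycle, extended by zero weights, are regular, and they satisfy (6.1) by Step 1.

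Moreover, $\widehat{\boldsymbol w}$ is the only dual maximizer. At any maximizer $\boldsymbol w$, the pair $(1,q)$ minimizes the quotient in (2.1), and only the three nodes of maximal error carry weight. Stationarity and (6.4) then give $\sum_jw_j\chi_jg(x_j)=0$ for all $g\in\mathbb P_1$. This forces $\boldsymbol w=\widehat{\boldsymbol w}$.

**Step 3: a trapping region.** Near the first point of the cycle, describe the seven weights by the coordinates $y$ of the four old weights and by the three new weights, whose sum we call $\nu$. Let $y_*$ correspond to the cycle, and let primes denote the result of two steps. By Proposition 5.1 and regularity, there are a norm and constants $\kappa\in(0,1)$ and $C>0$ such that locally
$$
\|y'-y_*\|\le\kappa\|y-y_*\|+C\nu.
$$

In two steps, each new weight is multiplied by a continuous factor. That factor vanishes on the cycle, because the node is interpolated by $\xi_A$ or $\xi_B$. Thus $\nu'\le\kappa\nu/2$ in a small neighborhood. The function
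$$
V=\|y-y_*\|+2C\nu/\kappa
$$
then satisfies $V'\le\kappa V$. Choose $r>0$ so small that this inequality holds on $\{V\le r\}$, and that both steps from this set are regular and satisfy (6.1).

**Step 4: uniform and random starts.** Choose positive integers $m_1,\dots,m_7$, with sum $m$, such that the weights $m_i/m$ have $V<r/2$. Repeat the $i$th sample $m_i$ times, allowing coincident nodes for the moment. The seven group sums of the weights then follow exactly the iteration on seven nodes.

Let $\mathcal K$ be the compact set of weight vectors whose group sums satisfy $V\le r$. It contains the uniform weights. For a uniformly random point of $\mathcal S$, the $i$th group sum has mean $m_i/m$ and variance at most $1/(4m)$. After all $m_i$ are multiplied by a large integer, Chebyshev's inequality gives $\mathcal K$ probability at least $1-1/M$. Fix these multiplicities.

Now perturb all nodes and values. By regularity, the two steps depend continuously on the data, uniformly over $\mathcal K$. Before the perturbation they map $\mathcal K$ into $\{V\le\kappa r\}$. For all sufficiently close data, they therefore remain regular and map $\mathcal K$ into itself. Their errors and dual values change uniformly little.

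**Step 5: the perturbed solution.** Let $\mathcal K^*$ consist of the weight vectors whose group sums lie in a small closed ball about $\widehat{\boldsymbol w}$. For data close to the unperturbed data, every point of $\mathcal K^*$ is regular and has $d_2'>M^2d_2>0$.

By the uniqueness in Step 2 and uniform continuity, a maximizer $\boldsymbol w^*$ of $d_2$ on $\mathcal K^*$ has its group sums in the open ball. It is thus a local maximizer on $\mathcal S$. Since $\sum_jw_j^*\,\partial d_2/\partial w_j=0$, the first-order conditions make every derivative (2.4) nonpositive. The associated approximant $\xi^*$ therefore has $e(\xi^*)\le\sqrt{d_2(\boldsymbol w^*)}$.

This proves strong duality and the optimality of $\xi^*$. Any minimax approximant gives a minimizer of (2.1) at $\boldsymbol w^*$, so simplicity implies uniqueness. Finally, $\eta_\infty^2=\max_{\mathcal K^*}d_2$ is continuous in the data, so the strict inequalities (6.1) persist. The data with distinct nodes in a sufficiently small neighborhood form the required open set. ∎

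The problems in Theorem 6.1 depend on $\beta$. For symmetric data, one small problem with a unique solution defeats all exponents, as long as the eigenvalue stays simple.

**Example 6.1.** Take type $(0,1)$, with $f=1$ at $\pm1$ and $f=0.01$ at $\pm\frac12$ and $\pm200$. For symmetric weights the pencil is diagonal in the basis $1,x$. Its eigenvalues are
$$
\operatorname{Var}(f)\quad\text{and}\quad\sum_jw_jx_j^2f_j^2\Big/\sum_jw_jx_j^2,
$$
and the corresponding approximants are the weighted mean of $f$ and $0$. Equal weights on $\pm\frac12$ and $\pm1$ give $d_2=0.495^2$ and $d_2'>0.8$. So strong duality holds, and the constant $0.505$ is the unique minimax approximant, with $\eta_\infty=0.495$.

Start from uniform weights and use any exponents. While the eigenvalue stays simple, the iterates are constants, so nodes with equal values keep equal weights. If the four nodes with value $0.01$ have total weight $u$, then
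$$
d_2\le\min\Big\{u,\ 10^{-4}+\frac1{2\cdot10^4u}\Big\}\le0.01.
$$
The approximant is either $0$ or a constant $c$ with $(c-0.01)(1-c)=d_2$. In both cases its error exceeds $0.97$.

## 7 Conclusions

The one-step guarantee of [8] does not extend to a global convergence theorem under strong duality. For sign data of type $(n,n)$, its simple-eigenvalue hypothesis itself forces the approximant to be constant. On these problems a small constant exponent is not monotone from almost any start, and complementary slackness need not pass to the limit of a monotone run. For type $(0,1)$ and any constant exponent in $(0,2)$, failure persists on an open set of problems with a unique solution and a large eigenvalue gap, from most starts.

We have not proved the analogue of Theorem 6.1 for other types. We also leave open whether exponents chosen to reach a multiple eigenvalue, combined with a suitable choice in its eigenspace, can restore convergence.
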